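\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Local--global correlations and escape probabilities\\ on a solvable class of driven energy landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
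The effective potential $-\log\pi_i$ of a Markov chain is often well predicted by the logarithm of the exit rate from $i$. For reversible dynamics on Gaussian energy landscapes, Calvert and Randall traced this correlation to the dominance of the wells, with a bound that ignores the geometry of the underlying regular graph. We ask whether random forces can create the correlation without wells, and which property of the graph decides this. We study landscapes whose forces have a maximum-entropy law given the barriers. This class contains the Kramers rates of independent Brownian edge profiles, whose forces are i.i.d.\ Gaussian. For these rates, on every finite connected graph and at every force strength, the effective potential is exactly the vector of wells plus two dependent Gaussian free fields, up to a constant. For i.i.d.\ landscapes in the class on regular graphs, we compute the expected local--global covariance exactly and bound the expected correlation below in terms of the Green function. It stays positive on large tori of dimension at least three, even without wells. If the disorder tends to zero as the tori grow, however slowly, the correlation has an explicit limit. With forces alone, its square is P\'olya's escape probability. For independent Gaussian wells, barriers, and forces, which lie outside the class, we prove that the same formula is an upper bound. It vanishes in dimensions one and two.
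\end{abstract}

\section{Introduction}\label{sec:intro}

In thermal equilibrium, the weight of a state is determined by its energy. In a driven system, it depends on the dynamics everywhere, and there is usually no tractable formula for it. Nevertheless, many driven systems spend most of their time in the states that they leave most slowly \cite{Chv21}. For continuous-time Markov chains, Calvert and Randall quantified this tendency by a correlation coefficient \cite{CR24}, which they then estimated for reversible dynamics on random energy landscapes \cite{CR25a}. This paper concerns the role that the geometry of the state space acquires when such a landscape is driven.

\subsection{Driven landscapes and their correlation}

Let $G$ be a connected simple graph on $[n]=\{1,\dots,n\}$, with $n\ge2$. As in \cite{OGH20,CR25a}, we consider the transition rates
\begin{equation}\label{eq:rates}
Q_{ij}=\exp(W_i-B_{ij}+F_{ij}),\qquad i\sim j,
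\end{equation}
with wells $W_i$, barriers $B_{ij}=B_{ji}$, and forces $F_{ij}=-F_{ji}$. Write $\pi$ for the stationary distribution and $q_i=\sum_{j\sim i}Q_{ij}$ for the exit rates. The local--global correlation is
\[
\rho=\Corr(-\log\pi_I,\log q_I),
\]
where $I$ is a uniformly random state. We set $\rho=0$ if either variance vanishes. The symbols $\Var$, $\Cov$, and $\Corr$ refer to $I$ alone, while $\E$ and $\V$ denote the mean and variance over the landscape.

Suppose that $F=0$, that $G$ is regular, and that the wells and barriers are Gaussian with standard deviations $\sigma_W$ and $\sigma_B$. Under a separability condition, \cite[Theorem 1]{CR25a} gives
\begin{equation}\label{eq:cr}
\E(\rho)\ge1-8\big(1+O(n^{-1/2})\big)(\sigma_B/\sigma_W)^2.
\end{equation}
In this setting the wells are the only source of correlation, since $\pi$ is uniform without them. Also, the bound treats the cycle and the complete graph alike. On the other hand, the simulations in \cite[Figs.~1 and 3]{CR25a} show high correlation on well-connected graphs when the forces are much stronger than the wells. This suggests a question.

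\begin{quote}
\emph{Can forces alone create the correlation, and if so, which property of the graph does it measure?}
\end{quote}

For a solvable class of landscapes, we show that they can, and that the relevant property is the probability that simple random walk on $G$ escapes from its starting point. The method starts from the fact that a chain and its time reversal have the same $\pi$ and the same $q$.

\subsection{Earlier work on driven steady states}

The estimates of $\rho$ in \cite{CR25a,CR25b} concern reversible chains, for which $\pi$ is explicit. For nonreversible random rates, approximations of $\pi$ by local quantities are known on complete graphs \cite{CdHR25} and dense networks \cite{Cal26}, where each state has many neighbors to average over.

On a lattice, the chain \eqref{eq:rates} is a random walk in a random environment. Renormalization arguments predict that two is the critical dimension for random forces \cite{Fis84}. In dimensions three and higher, multiscale methods give diffusive behavior \cite{BK91} and, for diffusions, an invariant density \cite{Feh14}, when the disorder is weak and isotropic. At strong disorder, the stationary density has been constructed in few nonreversible models; see \cite[Section 1.4.3]{Tot26}.

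The closest antecedent of our method is one of these models. Sabot proved that the time reversal of a Dirichlet environment with divergence-free weights is again a Dirichlet environment \cite{Sab11}, and used this to bound finitely many moments of the stationary density in dimensions three and higher \cite{Sab13}. The identity in law in \cref{thm:fields} is a form of his lemma in which the barriers are held fixed. Holding them fixed lets us give them any distribution. With a formula of Yor \cite{Yor92}, this yields a solvable model with exactly Gaussian forces. To our knowledge, its free field representation and the results on $\rho$ are new.

\section{Main results}\label{sec:main}

We begin with the class of landscapes.

\begin{definition}\label{def:canonical}
A random pair $(B,F)$ is canonical if there is a constant $\kappa>0$ such that, given $B$, the forces on distinct edges are independent and $F_{ij}$ has density proportional to
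\[
\exp\big(-\kappa e^{-B_{ij}}\cosh x\big),\qquad x\in\R.
\]
\end{definition}

The joint density of the forces is then proportional to $\exp(-\frac\kappa2\sum_ie^{-W_i}q_i)$. It therefore maximizes entropy for a given mean total exit rate of the landscape without wells. The barriers are unrestricted. They may vanish, or be Gaussian as in \cite{CR25a}. For large $\kappa$, the force $F_{ij}$ is approximately $\mathcal N(0,e^{B_{ij}}/\kappa)$. In the following example, the forces are exactly Gaussian.

\begin{definition}\label{def:kramers}
Let $\sigma_F>0$. Give each edge an independent Brownian motion $(X_{ij}(t))_{0\le t\le1}$ with variance $\sigma_F^2t$, and set $X_{ji}(t)=X_{ij}(1-t)-X_{ij}(1)$. The Kramers landscape of strength $\sigma_F$ has the rates
\[
Q_{ij}=e^{W_i}\Big(\int_0^1e^{-2X_{ij}(t)}\,dt\Big)^{-1}.
\]
Equivalently, $F_{ij}=X_{ij}(1)$ and $B_{ij}=\log\int_0^1e^{X_{ij}(1)-2X_{ij}(t)}\,dt$.
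\end{definition}

These are the rates of overdamped passage through the energy profiles $-2X_{ij}$ \cite{Kra40}. The forces are i.i.d.\ $\mathcal N(0,\sigma_F^2)$, and the barrier and force of an edge come from the same profile. \Cref{lem:kramers} shows that this landscape is canonical.

Let $L$ be the Laplacian of $G$, so that $(Lu)_i=\sum_{j\sim i}(u_i-u_j)$, and let $L^+$ be its pseudoinverse. Define
\[
(\dv F)_i=\sum_{j\sim i}F_{ij}\qquad\text{and}\qquad\Phi(F)=L^+\dv F.
\]
If the forces are independent and centered with variance $\sigma_F^2$, then $\dv F$ has covariance matrix $\sigma_F^2L$, so $\Phi(F)$ has covariance matrix $\sigma_F^2L^+$. For Gaussian forces, $\Phi(F)$ is thus the zero-average Gaussian free field on $G$.

\begin{theorem}\label{thm:fields}
Let $G$ be a finite connected graph, let $W$ be arbitrary, and let $(B,F)$ be canonical. The time reversal of $Q$ has the same wells and barriers as $Q$, and forces $F^*$ such that $(B,F^*)$ has the law of $(B,F)$. The effective potential is
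\begin{equation}\label{eq:fields}
-\log\pi=W+\Phi(F)+\Phi(F^*)+\mathrm{constant}.
\end{equation}
In particular, for the Kramers landscape of any strength, each of $\Phi(F)$ and $\Phi(F^*)$ is a Gaussian free field with covariance $\sigma_F^2L^+$.
\end{theorem}

The two fields are dependent, and we do not claim that they are jointly Gaussian. Their marginals suffice for upper bounds: for every convex $\Psi\ge0$,
\begin{equation}\label{eq:convex}
\E\,\Psi\big(\Phi(F)+\Phi(F^*)\big)\le\E\,\Psi\big(2\Phi(F)\big).
\end{equation}
Equality holds on trees, where $F^*=F$.

To study $\rho$, we take $G$ to be $d$-regular. By an \emph{i.i.d.\ landscape} we mean i.i.d.\ $\mathcal N(0,\sigma_W^2)$ wells, where $\sigma_W=0$ is allowed, together with an independent family of i.i.d.\ pairs $(B_e,F_e)$ on the edges. We require that $(B_e,F_e)$ has finite fourth moments and the same law as $(B_e,-F_e)$. Its standard deviations are $\sigma_B\ge0$ and $\sigma_F>0$. The log exit rates are $W_i+A_i$, where
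\[
A_i=\log\sum_{j\sim i}e^{F_{ij}-B_{ij}}.
\]
The numbers $m=\E(F_{ij}A_i)$, for $j\sim i$, and $v=\V(A_i)$ depend only on $d$ and the law of one edge. The geometry enters through the average Green function
\[
g=g(G)=\frac dn\tr L^+.
\]
Since $\tr L=dn$, the Cauchy--Schwarz inequality gives $g\ge(1-1/n)^2\ge1/4$.

\begin{theorem}\label{thm:rho}
For a canonical i.i.d.\ landscape on a connected $d$-regular graph, $m>0$ and
\begin{equation}\label{eq:cov}
\E\Cov(-\log\pi_I,\log q_I)=\Big(1-\frac1n\Big)(\sigma_W^2+2m).
\end{equation}
Moreover, with $C$ depending only on $d$ and the law of one edge,
\begin{equation}\label{eq:lower}
\E(\rho)\ge\bar\rho-\frac{Cg}n,\qquad\text{where}\quad\bar\rho=\frac{\sigma_W^2+2m}{\sqrt{(\sigma_W^2+4\sigma_F^2g/d)(\sigma_W^2+v)}}.
\end{equation}
For Kramers landscapes, there are $c_d,C_d>0$ depending only on $d$ such that
\begin{equation}\label{eq:uniform}
\E(\rho)\ge\frac{c_d}{\sqrt g}-\frac{C_d\,g}n\qquad\text{for all }\sigma_W\ge0\text{ and }\sigma_F>0.
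\end{equation}
\end{theorem}

Thus the forces contribute a positive expected covariance that is the same for all graphs of a given size and degree. Our third result shows that the dependence of \eqref{eq:lower} on $g$ is sharp at weak disorder. Let $g_\delta(G)=\frac dn\sum_{\lambda\ge\delta}\lambda^{-1}$, where the sum is over eigenvalues of $L$.

\begin{definition}\label{def:escape}
A sequence $(G_k)$ of connected $d$-regular graphs, with $d$ fixed and $n\to\infty$, has escape probability $p\in[0,1]$ if
\[
\lim_{k\to\infty}g(G_k)=\lim_{\delta\to0}\liminf_{k\to\infty}g_\delta(G_k)=1/p.
\]
\end{definition}

The tori $(\mathbb Z/\ell\mathbb Z)^D$, with $\ell\to\infty$, have escape probability $p_D$, the probability that simple random walk on $\mathbb Z^D$ never returns to its start. Indeed, $g$ is a Riemann sum for the classical integral
\[
\frac1{p_D}=\int_{[0,1]^D}\Big(1-\frac1D\sum_{a=1}^D\cos(2\pi x_a)\Big)^{-1}dx,
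\]
and for $D\ge3$ the eigenvalues in $(0,\delta)$ contribute $O(\delta^{D/2-1})$ to it. We have $p_1=p_2=0$ and $p_3\approx0.659$.

\begin{definition}\label{def:weak}
A sequence of i.i.d.\ landscapes is weak, with ratios $w,b\in[0,\infty)$, if
\[
\sigma_F\to0,\quad\frac{\sigma_W}{\sigma_F}\to w,\quad\frac{\sigma_B}{\sigma_F}\to b,\quad\text{and}\quad\E\big((B_e^4+F_e^4)\,e^{|B_e|+|F_e|}\big)=O(\sigma_F^4).
\]
\end{definition}

The moment condition holds for independent centered Gaussians, for canonical forces over centered Gaussian or zero barriers, and for Kramers landscapes (\cref{rem:examples}).

\begin{theorem}\label{thm:polya}
Let $(G_k)$ have escape probability $p$, and equip it with a weak sequence of i.i.d.\ landscapes with ratios $w$ and $b$. Define
\[
\rho_*=\frac{dw^2+2}{\sqrt{(dw^2+4/p)(dw^2+b^2+1)}},
\]
with $\rho_*=0$ if $p=0$.
\begin{enumerate}
\item[(a)] Whether or not the landscapes are canonical, $\E(|\rho|-\rho_*)_+\to0$.
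\item[(b)] If they are canonical, then $\E|\rho-\rho_*|\to0$. In particular, $\rho\to\sqrt p$ in probability when $w=b=0$.
\end{enumerate}
\end{theorem}

The formula for $\rho_*$ can be guessed by expanding $\pi$ to first order on a fixed graph. The content of the theorem is that $\sigma_F$ may tend to zero arbitrarily slowly as the graph grows. Weak canonical forces alone give a correlation of $\sqrt{p_3}\approx0.812$ in three dimensions. In two dimensions, part (a) shows that the correlation tends to zero for every finite $w$, however large. This includes the independent Gaussian landscapes simulated in \cite{CR25a}. Hence no bound of the form $\E(\rho)\ge1-C(\sigma_B^2+\sigma_F^2)/\sigma_W^2$ extends \eqref{eq:cr} to all two-dimensional tori, even for weak disorder.

Two limitations should be noted. Our lower bounds require a canonical landscape, so they do not cover Gaussian forces that are independent of the barriers. We also do not decide whether $\rho\to0$ on two-dimensional tori at a fixed strength of disorder. There $g$ is of order $\log n$, and \eqref{eq:lower} shows that, for canonical landscapes, $\E(\rho)$ is at least of order $(\log n)^{-1/2}$.

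\subsection{Application to strongly driven lattices}

Strong random forces might be expected to create deep traps that capture the steady state. For Kramers landscapes in three or more dimensions, this does not happen at any strength.

\begin{theorem}\label{thm:torus}
Let $D\ge3$, and consider the Kramers landscape on $(\mathbb Z/\ell\mathbb Z)^D$ with independent $\mathcal N(0,\sigma_W^2)$ wells. There are $c>0$ and $\ell_0$, depending only on $D$, such that $\E(\rho)\ge c$ for all $\ell\ge\ell_0$, $\sigma_W\ge0$, and $\sigma_F>0$. For fixed $\sigma_W$ and $\sigma_F$, there is also a $C$ such that, with probability tending to $1$ as $\ell\to\infty$,
\[
\max_i|\log(n\pi_i)|\le C\sqrt{\log n},
\]
and the total variation mixing time is at most $\ell^2e^{C\sqrt{\log n}}$.
\end{theorem}

\begin{proof}
Since $g$ is bounded, the first claim follows from \eqref{eq:uniform}. By transitivity, $L^+_{ii}=g/d$, so the coordinates of $W$, $\Phi(F)$, and $\Phi(F^*)$ are Gaussian with bounded variance. A union bound shows that these coordinates, and the suprema of all the $|X_{ij}|$, are $O(\sqrt{\log n})$ with probability tending to $1$. By \eqref{eq:fields}, the same is then true of all $\log(n\pi_i)$ and $\log Q_{ij}$.

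The smallest positive eigenvalue of $L$ is of order $\ell^{-2}$. Comparing weights, we find that every $h$ with $\sum_i\pi_ih_i=0$ satisfies
\[
\frac12\sum_i\sum_{j\sim i}\pi_iQ_{ij}(h_i-h_j)^2\ge\gamma\sum_i\pi_ih_i^2,\qquad\gamma=\ell^{-2}e^{-O(\sqrt{\log n})}.
\]
This Poincar\'e inequality implies, without reversibility, that the semigroup contracts such functions by $e^{-\gamma t}$ in $L^2(\pi)$. The total variation distance at time $t$ is therefore at most $e^{-\gamma t}(\min_i\pi_i)^{-1/2}$.
\end{proof}

\subsubsection*{Organization}

\Cref{sec:reversal} shows that time reversal preserves volume in the space of forces, and deduces \cref{thm:fields}. \Cref{sec:lower} uses this symmetry to bound the correlation below. \Cref{sec:upper} bounds it above at weak disorder, without the canonical assumption. \Cref{sec:combine} assembles the proofs of \cref{thm:rho,thm:polya}.

\section{Relating the effective potential to the reversed forces}\label{sec:reversal}

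Fix the barriers, and let $R_{ij}=e^{F_{ij}-B_{ij}}$ be the rates without wells. Let $U$ be the vector with $\sum_iU_i=0$ for which $(e^{-U_i})_i$ is stationary for $R$. By irreducibility, $U$ is a smooth function of $F$, and $-\log\pi=W+U+\mathrm{constant}$. The reversed rates $\pi_jQ_{ji}/\pi_i$ have the form \eqref{eq:rates}, with the same wells and barriers and with forces
\begin{equation}\label{eq:star}
F^*_{ij}=U_i-U_j-F_{ij}.
\end{equation}
The map $F\mapsto F^*$ is a smooth involution. Stationarity says that it preserves the exit rates:
\begin{equation}\label{eq:exit}
\sum_{j\sim i}e^{F^*_{ij}-B_{ij}}=\sum_{j\sim i}e^{F_{ij}-B_{ij}},\qquad i\in[n].
\end{equation}
Taking the divergence in \eqref{eq:star} gives $LU=\dv F+\dv F^*$. Hence, for every landscape,
\begin{equation}\label{eq:U}
U=\Phi(F)+\Phi(F^*).
\end{equation}
The next lemma lets us identify the law of $F^*$.

\begin{lemma}\label{lem:volume}
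For every $B$, the map $F\mapsto F^*$ preserves Lebesgue measure.
\end{lemma}

\begin{proof}
Write $(\nabla u)_{ij}=u_i-u_j$, and identify the space of gradients with $\mathbf 1^\perp\subset\R^n$. By \eqref{eq:star}, the derivative of the map sends $h$ to $-h$ plus a gradient. It therefore preserves the space of gradients and acts as minus the identity on the quotient. It remains to compute its determinant on gradients.

Suppose that it sends $\nabla u$ to $\nabla u^*$, with $u,u^*\in\mathbf 1^\perp$. Let $J_{ij}=e^{-U_i}R_{ij}$, and note that $e^{-U_i}e^{F^*_{ij}-B_{ij}}=J_{ji}$. Differentiating \eqref{eq:exit} in the direction $\nabla u$ and multiplying by $e^{-U_i}$ gives
\[
\sum_{j\sim i}J_{ji}(u_i^*-u_j^*)=\sum_{j\sim i}J_{ij}(u_i-u_j).
\]
Write the right side as $(Mu)_i$. Since $\sum_jJ_{ij}=\sum_jJ_{ji}$, the left side is $(M^\top u^*)_i$. The matrix $M$ has zero row and column sums, and its kernel consists of the constants. It thus restricts to an invertible map $M_0$ of $\mathbf 1^\perp$, whose transpose is the restriction of $M^\top$. We conclude that $u^*=(M_0^\top)^{-1}M_0u$, and this map has determinant $1$.
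\end{proof}

\begin{lemma}\label{lem:kramers}
The Kramers landscape is canonical, with $\kappa=\sigma_F^{-2}$.
\end{lemma}

\begin{proof}
Let $\beta$ be a standard Brownian motion and let $a_T=\int_0^Te^{2\beta_t}dt$. Yor's formula \cite{Yor92} (see also \cite[Theorem 4.1]{MY05}) states that
\[
\P(a_T\in da,\ \beta_T\in dx)=\exp\Big(-\frac{1+e^{2x}}{2a}\Big)\,\vartheta(e^x/a,T)\,\frac{da}a\,dx,
\]
for a function $\vartheta$ whose form we do not need. In the variables $r=e^x/a$ and $x$, the density is $e^{-r\cosh x}\vartheta(r,T)/r$. Thus, given $e^{\beta_T}/a_T=r$, the density of $\beta_T$ is proportional to $e^{-r\cosh x}$.

Take $T=\sigma_F^2$ and $X_{ij}(t)=-\beta_{Tt}$. Then $F_{ij}=-\beta_T$ and $e^{B_{ij}}=e^{-\beta_T}a_T/T$, so $r=\sigma_F^{-2}e^{-B_{ij}}$. The lemma follows because distinct edges are independent.
\end{proof}

\begin{proof}[Proof of \cref{thm:fields}]
Summing \eqref{eq:exit} over $i$ gives
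\begin{equation}\label{eq:cosh}
\sum_ee^{-B_e}\cosh F^*_e=\sum_ee^{-B_e}\cosh F_e.
\end{equation}
The conditional density of canonical forces is therefore the same at $F^*$ as at $F$. By \cref{lem:volume}, $F^*$ and $F$ have the same conditional law given $B$. \Cref{eq:fields} follows from \eqref{eq:U}, and the last assertion follows from \cref{lem:kramers}.
\end{proof}

Although we do not use it later, the following converse explains the form of \cref{def:canonical}.

\begin{proposition}
Let $G$ be $2$-connected with $n\ge3$, and fix $B$. Suppose that the forces are independent, with positive, even, $C^3$ densities $e^{-V_e}$. If $F^*$ has the law of $F$, then $(B,F)$ is canonical.
\end{proposition}

\begin{proof}
By \cref{lem:volume} and continuity, $\sum_eV_e(F_e^*)=\sum_eV_e(F_e)$ for all $F$. Fix $u\in\R^n$ and an oriented cycle $\Gamma$. Obtain $F(t)$ from $\nabla u$ by adding $\arsinh(te^{B_{ij}+u_i+u_j})$ to the force on each $(i,j)\in\Gamma$. Under the weights $e^{-2u_i}$, the net flux is $2t$ on each edge of $\Gamma$ and zero elsewhere. These weights are thus stationary, and $F(t)^*=F(-t)$. It follows that $\sum_eV_e(F_e(t))$ is even in $t$, and so
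\[
\sum_{(i,j)\in\Gamma}e^{B_{ij}+u_i+u_j}\,V_{ij}'(u_i-u_j)=0\qquad\text{for all }u.
\]
Differentiating in both $u_i$ and $u_j$, for an edge $e=(i,j)$ of $\Gamma$, gives $V_e'''=V_e'$. Since $V_e'$ is odd, it equals $\kappa_ee^{-B_e}\sinh$ for some $\kappa_e$. The identity now reads $\sum_{(i,j)\in\Gamma}\kappa_{ij}(e^{2u_i}-e^{2u_j})=0$, so $\kappa_e$ is constant along $\Gamma$. Any two edges of $G$ lie on a common cycle, and integrability forces the common value to be positive.
\end{proof}

\section{Bounding the correlation below}\label{sec:lower}

From now on, $G$ is $d$-regular. We write $\ip xy=\frac1n\sum_ix_iy_i$ and $\|x\|_r=(\frac1n\sum_i|x_i|^r)^{1/r}$, and we use $|x|$ for the Euclidean norm. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $\rho=K/\sqrt{ST}$, where
\[
K=\ip{PW+U}{W+A},\qquad S=\|PW+U\|_2^2,\qquad T=\|P(W+A)\|_2^2.
\]
We measure the size of the disorder by $s=\sigma_W+\big(\E(B_e^4+F_e^4)\big)^{1/4}$. Constants $C_d$ depend only on $d$ and may change from line to line. This section proves the following bound.

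\begin{proposition}\label{prop:lower}
For a canonical i.i.d.\ landscape,
\[
\E(\rho)\ge\bar\rho-C_d\Big(1+\frac{s^4}{(\sigma_W^2+2m)^2}\Big)\frac gn.
\]
\end{proposition}

\subsection{The moments of the covariance}

\begin{lemma}\label{lem:means}
For a canonical i.i.d.\ landscape, $m>0$ and
\[
\E K=(1-1/n)(\sigma_W^2+2m),\qquad\E S\le\sigma_W^2+4\sigma_F^2g/d,\qquad\E T\le\sigma_W^2+v.
\]
\end{lemma}

\begin{proof}
Given the barriers and all other forces, $F_{ij}$ is symmetric and $A_i$ is a strictly increasing function of it. Hence $m>0$.

Let $H(B,F)=\ip{\Phi(F)}{A}$. By \eqref{eq:exit}, the vector $A$ is unchanged when $F$ is replaced by $F^*$. Therefore \eqref{eq:U} gives
\begin{equation}\label{eq:K}
K=\ip{PW}W+\ip{PW}{U+A}+H(B,F)+H(B,F^*).
\end{equation}
The first term has mean $(1-1/n)\sigma_W^2$, the second has mean zero, and the last two have the same law by \cref{thm:fields}. The expectation of $(\dv F)_kA_i$ is $dm$ if $k=i$, is $-m$ if $k\sim i$, and is zero otherwise. In other words, it is $mL_{ki}$. Consequently,
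\[
\E H=\frac mn\tr(L^+L)=m(1-1/n).
\]
The bounds on $\E S$ and $\E T$ follow from the independence of $W$ and $(U,A)$, together with the estimate $\E\|U\|_2^2\le4\E\|\Phi(F)\|_2^2=4\sigma_F^2g/d$ from \eqref{eq:convex}.
\end{proof}

We will use the following standard fact. If the $\xi_k$ are independent and centered, with $\E\xi_k^4\le\mu$, then
\begin{equation}\label{eq:fourth}
\E\Big(\sum_ka_k\xi_k\Big)^4\le3\mu|a|^4.
\end{equation}

\begin{lemma}\label{lem:var}
For a canonical i.i.d.\ landscape, $\V(K)\le C_d\,s^4g/n$.
\end{lemma}

\begin{proof}
Let $\widetilde A=A-\E A$. Since $|A_i-\log d|\le\max_{j\sim i}|F_{ij}-B_{ij}|$, we have $\E\widetilde A_i^4\le C_ds^4$. The first term in \eqref{eq:K} has variance at most $2\sigma_W^4/n$. The second has variance
\[
\frac{\sigma_W^2}n\,\E\|P(U+A)\|_2^2\le\frac{2\sigma_W^2}n\big(4\sigma_F^2g/d+v\big).
\]
As $g\ge1/4$, it remains to bound the variance of $H=\ip{\Phi}{\widetilde A}$, where $\Phi=\Phi(F)$.

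Resample the barrier and force of the edge $\{i,j\}$, and mark the resulting quantities with primes. With $\psi=L^+\widetilde A$,
\begin{equation}\label{eq:resample}
n(H'-H)=(F'_{ij}-F_{ij})(\psi_i-\psi_j)+\Phi_i'(A_i'-A_i)+\Phi_j'(A_j'-A_j).
\end{equation}
By \eqref{eq:fourth}, $\E\Phi_i^4\le3s^4(L^+_{ii})^2$. Next, color $G$ properly with $d+1$ colors. The variables $\widetilde A_k$ of one color involve disjoint sets of edges, so they are independent. Applying \eqref{eq:fourth} to each color gives
\[
\E(\psi_i-\psi_j)^4\le C_ds^4\,|L^+(\mathbf e_i-\mathbf e_j)|^4,
\]
where the $\mathbf e_i$ are the standard basis vectors. The Efron--Stein inequality, with the Cauchy--Schwarz inequality applied to each product in \eqref{eq:resample}, now yields
\[
\V(H)\le\frac{C_ds^4}{n^2}\sum_{\{i,j\}\in E(G)}\Big(|L^+(\mathbf e_i-\mathbf e_j)|^2+L^+_{ii}+L^+_{jj}\Big).
\]
The sum equals $\tr(L^+LL^+)+d\tr L^+=(d+1)ng/d$.
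\end{proof}

\subsection{From the covariance to the correlation}

We have no concentration estimate for $S$, which involves the joint law of the two fields. H\"older's inequality makes one unnecessary.

\begin{proof}[Proof of \cref{prop:lower}]
Let $\eta=\V(K)/(\E K)^2$. Since $K_+^{1/2}=\rho_+^{1/2}S^{1/4}T^{1/4}$, we have
\[
\big(\E K_+^{1/2}\big)^2\le\E(\rho_+)\sqrt{\E S\;\E T}.
\]
The inequality $x_+^{1/2}\ge(3x-x^2)/2$ holds for all real $x$. It is clear for $x<0$, and for $x=y^2$ with $y\ge0$ it is equivalent to $y(y-1)^2(y+2)\ge0$. Taking $x=K/\E K$ gives $\E K_+^{1/2}\ge(1-\eta/2)(\E K)^{1/2}$, and hence $(\E K_+^{1/2})^2\ge(1-\eta)\E K$.

By Chebyshev's inequality, $\P(\rho<0)\le\eta$. Since $\E K\le\sqrt{\E S\,\E T}$, we obtain
\[
\E(\rho)\ge\E(\rho_+)-\P(\rho<0)\ge\frac{\E K}{\sqrt{\E S\;\E T}}-2\eta.
\]
By \cref{lem:means}, the ratio lies between $(1-1/n)\bar\rho$ and $1$, so it is at least $\bar\rho-2/n$. \Cref{lem:var} bounds $\eta$, and $g\ge1/4$ absorbs the term $2/n$.
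\end{proof}

\section{Bounding the correlation above}\label{sec:upper}

In this section, the landscapes form a weak sequence and need not be canonical. We write $\epsilon=\sigma_F$. Limits are taken as $k\to\infty$, and $o_\P(1)$ denotes a quantity that tends to zero in probability.

\begin{proposition}\label{prop:upper}
Under the hypotheses of \cref{thm:polya}, $\E(|\rho|-\rho_*)_+\to0$.
\end{proposition}

The idea is that first-order perturbation theory correctly describes the overlap of $U$ with test vectors that avoid the bottom of the spectrum of $L$. The exit rates have little weight near the bottom of the spectrum, so the rest of $U$ can add variance but almost no covariance.

\subsection{Linearizing the stationarity equation}

\begin{lemma}\label{lem:linear}
We have $\E\|LU-2\dv F\|_1=O(\epsilon^2)$.
\end{lemma}

\begin{proof}
Write $c_e=e^{-B_e}$ and $c_e(e^x-1)=x+r_e(x)$, so that $r_e(x)=(c_e-1)x+c_e(e^x-1-x)$. We use the elementary inequalities
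\[
|(c_e-1)x|\le\frac{(c_e-1)^2}{2c_e}+\frac{c_ex^2}2,\qquad\frac{x^2}2\le\cosh x-1,\qquad0\le e^x-1-x\le2(\cosh x-1).
\]
They give $|r_e(x)|\le(\cosh B_e-1)+3c_e(\cosh x-1)$. By \eqref{eq:star} and \eqref{eq:exit},
\[
(LU-2\dv F)_i=\sum_{j\sim i}(F^*_{ij}-F_{ij})=\sum_{j\sim i}\big(r_{ij}(F_{ij})-r_{ij}(F^*_{ij})\big).
\]
Sum the absolute values over $i$, and use \eqref{eq:cosh} to eliminate $F^*$. The result is
\[
\|LU-2\dv F\|_1\le\frac4n\sum_e\big((\cosh B_e-1)+3c_e(\cosh F_e-1)\big).
\]
The expectation of the right side is at most $C_d\,\E((B_e^2+F_e^2)e^{|B_e|+|F_e|})$. \Cref{def:weak} implies that $\E e^{|B_e|+|F_e|}$ is bounded, so this is $O(\epsilon^2)$ by the Cauchy--Schwarz inequality.
\end{proof}

The exit rates are easier to linearize. The Hessian of the log-sum-exp function has norm at most $1$, so
\begin{equation}\label{eq:taylor}
\Big|A_i-\log d-\frac1d\sum_{j\sim i}(F_{ij}-B_{ij})\Big|\le\frac12\sum_{j\sim i}(F_{ij}-B_{ij})^2.
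\end{equation}

\subsection{Comparing with the linearized correlation}

\begin{proof}[Proof of \cref{prop:upper}]
Define $Y=(PW+U)/\epsilon$ and $Z=P(W+A)/\epsilon$, so that $\rho=\ip YZ/(\|Y\|_2\|Z\|_2)$. Their linearizations are
\[
Y^0=\frac{PW+2\Phi(F)}\epsilon,\qquad Z^0=\frac{P(W+A^0)}\epsilon,\qquad\text{where}\quad A^0_i=\frac1d\sum_{j\sim i}(F_{ij}-B_{ij}+\E B_{ij}).
\]
By \eqref{eq:taylor}, $\E\|Z-Z^0\|_2^2=O(\epsilon^2)$.

Fix $\delta\in(0,1)$. Let $\Pi$ project onto the eigenspaces of $L$ with eigenvalue at least $\delta$, and let $\theta$ be the fraction of eigenvalues below $\delta$. The positive eigenvalues are at most $2d$, and their product is at least $1$ by the matrix-tree theorem. Hence
\begin{equation}\label{eq:theta}
\theta\le\frac1n+\frac{\log(2d)}{\log(1/\delta)}.
\end{equation}
We take $\delta$ small enough that $\theta\le1/2$ for large $k$. Then $1/4\le g_\delta\le d/\delta$.

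Let $\xi$ list the variables $W_i/\epsilon$, $(B_e-\E B_e)/\epsilon$, and $F_e/\epsilon$. They are centered, have bounded fourth moments, and form independent blocks of size at most two. Call a random vector \emph{tame} if it is the image of $\xi$ under a deterministic matrix whose Euclidean operator norm is bounded in $k$. The vectors $LY^0$ and $Z^0$ are tame. If $x$ is tame, then so is $L^+\Pi x$. In particular, $\Pi Y^0$ is tame. For tame $x$ and $y$,
\[
\E\|x\|_4^4=O(1)\qquad\text{and}\qquad\V(\ip xy)=O(1/n).
\]
The first bound follows from \eqref{eq:fourth}, applied separately to wells, barriers, and forces. For the second, $n\ip xy$ is a quadratic form in $\xi$. Its variance is at most a constant times the sum of its squared coefficients, which is $O(n)$.

By symmetry, $B_e$ and $F_e$ are uncorrelated. Recalling that $\dv F$ has covariance $\epsilon^2L$, we compute the means and obtain
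\begin{equation}\label{eq:three}
\begin{aligned}
\|\Pi Y^0\|_2^2&=(1-\theta)w^2+4g_\delta/d+o_\P(1),\\
\ip{\Pi Y^0}{Z^0}&=(1-\theta)(w^2+2/d)+o_\P(1),\\
\|Z^0\|_2^2&=w^2+(b^2+1)/d+o_\P(1).
\end{aligned}
\end{equation}
The covariance matrix of $Z^0$ has bounded norm, so we also have $\E\|Z^0-\Pi Z^0\|_2^2\le C\theta$, with $C$ independent of $\delta$ and $k$.

We now compare $Y$ with $Y^0$. Let $z=L(Y-Y^0)$. \Cref{lem:linear} gives $\|z\|_1=o_\P(1)$, while $\|z\|_2\le2d\|Y\|_2+\|LY^0\|_2$. For every tame $x$, H\"older's inequality yields
\begin{equation}\label{eq:overlap}
|\ip{Y-Y^0}{\Pi x}|=|\ip z{L^+\Pi x}|\le\|z\|_1^{1/2}\|z\|_2^{1/2}\|L^+\Pi x\|_4=o_\P(1)(1+\|Y\|_2).
\end{equation}
Taking $x=\Pi Y^0$ gives $\|Y\|_2\|\Pi Y^0\|_2\ge\|\Pi Y^0\|_2^2-o_\P(1)(1+\|Y\|_2)$. By \eqref{eq:three}, $\|\Pi Y^0\|_2$ lies between two positive constants with probability tending to $1$, so
\[
\|Y\|_2\ge\|\Pi Y^0\|_2-o_\P(1).
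\]
Taking $x=Z^0$ in \eqref{eq:overlap} gives
\[
|\ip Y{Z^0}|\le|\ip{\Pi Y^0}{Z^0}|+\|Y\|_2\|Z^0-\Pi Z^0\|_2+o_\P(1)(1+\|Y\|_2).
\]
Replacing $Z$ by $Z^0$ changes $\rho$ by $o_\P(1)$. The last two displays therefore imply
\[
|\rho|\le\frac{|\ip{\Pi Y^0}{Z^0}|}{\|\Pi Y^0\|_2\|Z^0\|_2}+\frac{\|Z^0-\Pi Z^0\|_2}{\|Z^0\|_2}+o_\P(1).
\]
Substituting \eqref{eq:three}, and noting that setting $\theta=0$ only increases the first ratio, we find that
\[
|\rho|\le\frac{dw^2+2}{\sqrt{(dw^2+4g_\delta)(dw^2+b^2+1)}}+\sqrt d\,\|Z^0-\Pi Z^0\|_2+o_\P(1).
\]
The middle term has mean at most $\sqrt{Cd\theta}$. Since $|\rho|\le1$, we may take expectations, let $k\to\infty$, and then let $\delta\to0$. \Cref{def:escape} and \eqref{eq:theta} complete the proof.
\end{proof}

\begin{remark}\label{rem:examples}
The moment condition in \cref{def:weak} is immediate for centered Gaussian barriers and forces. For Kramers landscapes, it follows from $|B_e|,|F_e|\le3\sup_t|X_e(t)|$. In that case $B_e/\sigma_F$ converges in $L^2$ to $\beta_1-2\int_0^1\beta_t\,dt$, where $\beta=X_e/\sigma_F$, so $b^2=1/3$.

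Finally, consider canonical forces over centered Gaussian barriers, with $\kappa\to\infty$ and $0\le\sigma_B^2=O(1/\kappa)$. Put $r=\kappa e^{-B_e}$. The conditional density of $F_e$ is that of $\mathcal N(0,1/r)$ times a decreasing function of $|x|$, so $\E(F_e^8\mid B_e)\le105\,r^{-4}$. Direct integration gives $\E(e^{4|F_e|}\mid B_e)\le C(1+r^{-4})$, and Laplace's method gives $\kappa\sigma_F^2\to1$. The condition now follows from H\"older's inequality.
\end{remark}

\section{Combining the bounds}\label{sec:combine}

\begin{proof}[Proof of \cref{thm:rho}]
\Cref{lem:means} gives $m>0$ and \eqref{eq:cov}. For a fixed edge law, $s^4/(\sigma_W^2+2m)^2$ is a bounded function of $\sigma_W\ge0$. Hence \cref{prop:lower} gives \eqref{eq:lower}.

For Kramers landscapes, we need to bound $m/\sigma_F^2$ below uniformly in $\sigma_F$. Define
\[
\tau_{ij}=\frac{\int_0^1t\,e^{-2X_{ij}(t)}\,dt}{\int_0^1e^{-2X_{ij}(t)}\,dt}\in(0,1).
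\]
The bridge $X_{ij}(t)-tF_{ij}$ is independent of $F_{ij}$. With the bridge held fixed, $\partial A_i/\partial F_{ij}=2\tau_{ij}R_{ij}e^{-A_i}$. Since $\sum_{j\sim i}R_{ij}e^{-A_i}=1$, Gaussian integration by parts gives
\[
dm=\sigma_F^2\sum_{j\sim i}\E\frac{\partial A_i}{\partial F_{ij}}\ge2\sigma_F^2\,\E\min_{j\sim i}\tau_{ij}.
\]
The variable $\tau_{ji}=1-\tau_{ij}$ has the same law as $\tau_{ij}$, so $\P(\tau_{ij}\ge1/2)\ge1/2$. By the independence of the edges, $dm\ge2^{-d}\sigma_F^2$.

The bound $|B_e|,|F_e|\le3\sup_t|X_e(t)|$ shows that $s\le\sigma_W+C\sigma_F$, for an absolute constant $C$, and that $v\le C_d\sigma_F^2$. It follows that $s^4/(\sigma_W^2+2m)^2\le C_d$ and, because $g\ge1/4$, that $\bar\rho\ge c_d/\sqrt g$. \Cref{prop:lower} now gives \eqref{eq:uniform}.
\end{proof}

\begin{proof}[Proof of \cref{thm:polya}]
Part (a) is \cref{prop:upper}, and it implies part (b) when $p=0$. Suppose that $p>0$ and that the landscapes are canonical. By \eqref{eq:taylor} and \cref{def:weak},
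\[
\frac m{\sigma_F^2}\to\frac1d,\qquad\frac v{\sigma_F^2}\to\frac{b^2+1}d,\qquad s=O(\sigma_F).
\]
Since $g\to1/p$, we have $\bar\rho\to\rho_*$, and the error term in \cref{prop:lower} is $O(1/n)$. Thus $\liminf\E(\rho)\ge\rho_*$. Together with part (a), this shows that
\[
\E|\rho-\rho_*|=2\,\E(\rho-\rho_*)_+-\big(\E(\rho)-\rho_*\big)\to0.\qedhere
\]
\end{proof}

\end{document}
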